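# Sampling at Minimal Density on Finitely Many Shifted Lattices for Convex and Smooth Bandregions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many cosets of a single lattice can determine all functions with bandregion $K$ at the minimal density $|K|$ only if $K$ multi-tiles. This excludes the disc. We show that the obstruction disappears when different lattices are allowed. Let $d\ge2$, and let $K\subset\mathbb R^d$ be a bounded open set which is star-shaped with respect to a ball (for instance, convex) or has $C^1$ boundary. Then there are finitely many lattices, with densities adding up to exactly $|K|$, whose union is a set of uniqueness for almost every choice of shifts. Stability is not asserted. The proof strips off parts of the bandregion in an infinite recursion, and then encodes the whole recursion in finitely many translations.

*Key words and phrases:* multidimensional sampling, nonperiodic sampling, unions of lattices, Landau density, sets of uniqueness.

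*2020 AMS Mathematics Subject Classification:* 94A20, 42C30, 42B10.

## 1 Introduction

For a bounded open set $K\subset\mathbb R^d$, let $PW_K$ be the space of continuous $f\in L_2(\mathbb R^d)$ whose Fourier transform vanishes outside $K$. By Landau's theorem [10], stable sampling of $PW_K$ requires density at least $|K|$. Periodic sampling attains this density when $K$ multi-tiles with a lattice [6, 8]. For other bandregions it can at best approach it, using more and more cosets; cf. [7].

Behmard, Faridani and Walnut [3], following [2, 15], use cosets of *different* lattices. Their recursion strips one fundamental domain at a time from $K$, and reaches minimal density for bandregions assembled from fundamental domains in a compatible way. Related constructions treat centrally symmetric polygons (see [12] and the account in [11, §6.2]) and certain unions of boxes [14].

None of these methods applies to the disc. Balls have no Riesz basis of exponentials [13, 16]. Convex domains do have complete and minimal exponential systems [13], but that theorem gives no lattice structure. We prove the following.

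**Theorem 1.1** *Let $d\ge2$, and let $K\subset\mathbb R^d$ be a nonempty bounded open set which is star-shaped with respect to a ball or has $C^1$ boundary. There are lattices $H_1,\dots,H_n$, not necessarily distinct, with*
$$\sum_{j=1}^n\operatorname{dens}H_j=|K|,$$
*such that for almost every $(x_1,\dots,x_n)$ each $f\in PW_K$ is determined by its values on $\bigcup_j(x_j+H_j)$. Finitely many lattices of smaller total density do not determine $PW_K$ for any shifts.*

To our knowledge this is new even for the disc.

The proof has three ingredients. The first is an infinite stripping recursion which exhausts every sufficiently regular subset of a small box, provided that the subset has one prescribed volume. The second replaces the recursion by a finite system of difference equations: successive rational approximations of finitely many real numbers supply the translations needed at successive stages. This system is wasteful, since it has a kernel and a cokernel of its own. The third ingredient realizes two such systems by shifted lattices, so that each absorbs the waste of the other.

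Several ideas are borrowed. Lemma 3.1 adapts Dumnicki's diagram cutting [4]. The averaging arguments of §2 are familiar for amenable groups; see [5]. The use of successive rational approximations goes back to Anosov and Katok [1]. The idea that finitely many translations can compensate for a curved boundary comes from Laczkovich's circle squaring [9]. We prove the versions that we need.

In §2 the problem is reduced to linear algebra, and in §3 to slightly deformed cubes. The three ingredients occupy §§4–6. Examples follow in §7.

## 2 Definitions and basic facts

We write $|\xi|$ for the maximum norm, $\mathbf 1=(1,\dots,1)$, and $\xi^{(i)}$ for $\xi$ with its $i$-th coordinate deleted. Let $\mathcal F(X)$ be the space of complex functions with *finite* support in $X$, and let $S_aF(\xi)=F(\xi-a)$. Put
$$X^{+\varepsilon}=X+(-\varepsilon,\varepsilon)^d,\qquad X^{-\varepsilon}=\{\xi:\xi+(-\varepsilon,\varepsilon)^d\subset X\},\qquad \Omega_\varepsilon(X)=|X^{+\varepsilon}\setminus X^{-\varepsilon}|.$$
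The counting function $\mathcal N_\varepsilon(X)(\xi)=\varepsilon^d\,\#\big(X\cap(\xi+\varepsilon\mathbb Z^d)\big)$ satisfies, at every point,
$$|X^{-\varepsilon}|\le\mathcal N_\varepsilon(X)\le|X^{+\varepsilon}|.\tag{1}$$

Let $\mathcal L=(\Gamma_1,\dots,\Gamma_n)$ be the list of reciprocal lattices of $H_1,\dots,H_n$. Its density is $D(\mathcal L)=\sum\operatorname{covol}\Gamma_j=\sum\operatorname{dens}H_j$. A *character* of $\Gamma_j$ means any homomorphism $\chi_j$ into $\mathbb C\setminus\{0\}$. The *aliasing equations* are
$$\sum_{\gamma\in\Gamma_j}\chi_j(\gamma)F(\xi+\gamma)=0,\qquad \xi\in\mathbb R^d,\quad j=1,\dots,n.\tag{2}$$
A function $f\in PW_K$ vanishes on $\bigcup(x_j+H_j)$ exactly when $\hat f$ satisfies (2) almost everywhere with $\chi_j(\gamma)=e^{2\pi i\langle x_j,\gamma\rangle}$.

**Definition 2.1** The list $\mathcal L$ is *adequate* for a bounded open set $K$ if, for every finite $S\subset K$, there are characters for which (2) has no nonzero solution in $\mathcal F(S)$. We call $K$ *good* if it has an adequate list with $D(\mathcal L)\le|K|$.

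Goodness is invariant under invertible affine maps. Since $S$ may be translated slightly, it suffices to consider sets $S$ avoiding a given null set.

**Lemma 2.2** *Let $K$ be bounded and open.*

*(a) If $D(\mathcal L)<|K|$, no choice of shifts gives a set of uniqueness for $PW_K$.*

*(b) If $\mathcal L$ is adequate, almost every choice does.*

*Proof.* Let $\Gamma=\sum\Gamma_j$, and let $\Phi$ run through large cubes with respect to a $\mathbb Z$-basis of $\Gamma$.

(a) Let $Q_j$ be a bounded fundamental domain of $\Gamma_j$, and let $\Psi=\bigcup_j\big(\Gamma_j\cap(Q_j-K)\big)$. The number of points of $K\cap(\xi+\Phi)$ has integral $\#\Phi\,|K|$ over $\xi$. The number of equations involving these points is at most $\sum_j\#\big(Q_j\cap(\xi+\Phi+\Psi)\big)$, whose integral is $\#(\Phi+\Psi)D(\mathcal L)$. For some $\xi$ and $\Phi$ there are therefore more unknowns than equations. Convolving a nonzero solution with a small bump gives a solution in $L_2(K)$.

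(b) Minors of (2) are Laurent polynomials in the characters, and $\Gamma$ has countably many finite subsets. So for almost every unitary $\chi=(\chi_j)$ there is no nonzero solution in $\mathcal F(K)$. Fix such a $\chi$.

Let $Z_\xi$ be the space of square summable solutions on $K\cap(\xi+\Gamma)$. Let $p(\xi)$ be the diagonal entry at $\xi$ of the orthogonal projection onto $Z_\xi$. Each equation involves only points within a bounded word distance of one another. Hence a solution vanishing on a boundary layer $\xi+\partial\Phi$ of fixed width can be cut off to a finitely supported solution, and so vanishes on $\xi+\Phi$. It follows that
$$\sum_{\gamma\in\Phi}p(\xi+\gamma)\le\dim Z_\xi|_{\xi+\Phi}\le\#\big(K\cap(\xi+\partial\Phi)\big).$$
Integration gives $\int p\le|K|\,\#\partial\Phi/\#\Phi\to0$. Thus $Z_\xi=0$ almost everywhere.

Now fix $F\in L_2(K)$. For a unitary character $\psi$ of $\Gamma$, let $F_\psi$ be the projection of $F$ onto the $L_2$ solutions for the characters $\chi_j\psi$. The function $\gamma\mapsto\int F_\psi(\xi+\gamma)\psi(\gamma)\,d\psi$ solves the equations for $\chi$. By Plancherel's theorem it is square summable for almost every $\xi$, so it vanishes. Hence $F_\psi=0$ for almost every $\psi$. Let $F$ run through a countable dense set and apply Fubini's theorem. ∎

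**Definition 2.3** A *system* consists of finitely many unknowns $F_i\in\mathcal F(X_i)$, with $X_i$ bounded Borel sets, and finitely many equations, each setting a finite sum of terms $cS_aF_i$ equal to zero. A space is *definable* if it is the projection of the solution space of a system onto some of its components.

Let $V$ be definable, let $\Gamma$ be a finitely generated group containing the translations involved, and let $y$ be a real linear functional which is injective on $\Gamma$. Order the positions $(i,\xi)$ first by $i$ and then by $y(\xi)$. Let $\operatorname{in}_yV$ be the set of first nonzero positions of elements of $V$ supported in a single coset of $\Gamma$. Let $\operatorname{Dim}V$ be its total measure. Clearly $\operatorname{Dim}$ is monotone and $\operatorname{Dim}\mathcal F(X)=|X|$.

**Lemma 2.4** *(a) $\operatorname{Dim}V$ does not depend on $\Gamma$, $y$, or the numbering of the components.*

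*(b) If a linear map $T$ is built from translations and restrictions to Borel sets, then $\operatorname{Dim}V=\operatorname{Dim}(V\cap\ker T)+\operatorname{Dim}TV$.*

*(c) If $V$ has one component, then $\Omega_\varepsilon(\operatorname{in}_yV)\le\sum_i\Omega_\varepsilon(X_i)$.*

*Proof.* Let $V(\xi+\Phi)$ consist of the elements supported in $\xi+\Phi$. Its dimension is at most the number of positions of $\operatorname{in}_yV$ in that set. Let $I_r$ be the set of first positions of elements supported within word distance $r$ of that position. The $I_r$ are Borel sets increasing to $\operatorname{in}_yV$, and the dimension is at least the number of positions of $I_r$ lying deeper than $r$ in $\xi+\Phi$. Therefore
$$\operatorname{Dim}V=\lim_\Phi\frac1{\#\Phi}\int\dim V(\xi+\Phi)\,d\xi.\tag{3}$$
This gives (a), since enlarging $\Gamma$ does not change $\operatorname{in}_yV$ for generic $y$. For (b), apply (a) to the graph of $T$, with the source components first and then with the target components first.

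For (c), let $V^\pm$ be defined by the same equations on the sets $X_i^{\pm\varepsilon}$. Translation invariance gives
$$\operatorname{in}_yV^-\subset(\operatorname{in}_yV)^{-\varepsilon},\qquad(\operatorname{in}_yV)^{+\varepsilon}\subset\operatorname{in}_yV^+.$$
By (3), the two full solution spaces differ in $\operatorname{Dim}$ by at most $\sum\Omega_\varepsilon(X_i)$. By (b), so do $V^+$ and $V^-$. ∎

**Lemma 2.5** *Let $V$ be a space of functions on a finite set on which $y$ is injective. If $F_\tau\in V$ and $\tau^yF_\tau\to F$ as $\tau\downarrow0$, then $F$ is supported in the set of first nonzero positions of elements of $V$.*

*Proof.* Expand $F_\tau$ in the reduced echelon basis $(v_p)$ of $V$, and note that $\tau^{y-y(p)}v_p$ tends to the unit vector at $p$. ∎

We will often take $M$ copies of a lattice with characters $\chi,\chi^2,\dots,\chi^M$, where $\chi$ is injective. By the Vandermonde determinant, a solution of (2) which is nonzero on a coset then has more than $M$ nonzero values there.

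## 3 A decomposition of the bandregion

Let $\varphi$ be the maximum of finitely many distinct affine functions $\varphi_i$. To *cut* $K$ by $\varphi$ is to form the open pieces $K_i=K\cap\{\varphi_i>\varphi_j\text{ for all }j\ne i\}$.

**Lemma 3.1** *If all pieces are good, then so is $K$.*

*Proof.* Join the lists of the pieces. Given a finite $S\subset\bigcup K_i$, choose characters for the $i$-th list that work for $S\cap K_i$. Multiply them by $\tau^{-\langle\nabla\varphi_i,\gamma\rangle}$, and substitute $F=\tau^\varphi F'$. The $i$-th list now imposes its original equations on $\tau^{\varphi-\varphi_i}F'$, which tends to $1_{K_i}F'$ as $\tau\downarrow0$. The limiting equations have only the zero solution in $\mathcal F(S)$, so the same holds for small $\tau$. ∎

Fix $0<\theta<1/100$; its value will be chosen in §4 and depends only on $d$. A *wall* is a $\theta$-Lipschitz function on $\mathbb R^{d-1}$ which is nondecreasing in each variable. A *$\theta$-cube* is a set
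$$\{\xi:\ 0<\xi_i<\beta_i(\xi^{(i)}),\ i=1,\dots,d\},$$
where the $\beta_i$ are walls with $\beta_i(0)>0$.

**Theorem 3.2** *Finitely many successive cuts decompose any $K$ as in Theorem 1.1 into affine images of $\theta$-cubes.*

*Proof.* Suppose first that $K$ has $C^1$ boundary. For small $h$, take a maximal $h/10$-separated set of points $z_l\in K$ at distance at least $h$ from $\partial K$, using Euclidean distance. Cutting by $\max_l(\langle z_l,\xi\rangle-\|z_l\|^2/2)$ intersects $K$ with the Voronoi cells. The $l$-th piece contains $B(z_l,h/20)$ and lies in $B(z_l,3h)$. Within the larger ball, $K$ is a subgraph whose Lipschitz constant tends to zero with $h$. Hence each piece is star-shaped with respect to the smaller ball.

Now let $K$ be star-shaped with respect to a ball centered at $0$. Then $K=\{g<1\}$ with $g$ positively homogeneous and Lipschitz. Cut by the gauge of a simplicial polytope inscribed in the unit sphere, with facets of diameter at most $\delta$. If $v_1,\dots,v_d$ are the vertices of a facet, write $\xi=\sum t_iv_i/g(v_1)$ and $t_0=1-\sum t_i$. The corresponding piece is
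$$\{t_1,\dots,t_d>0,\ t_0>\psi(t)\},$$
where $\psi(0)=0$. Since $v_i-v_1=O(\delta)$, the function $\psi$ has Lipschitz constant $O(\delta)$. Extend it to $\mathbb R^d$ with the same constant.

Fix $n>2d/\theta$. Cut by $\max(t_0,\dots,t_d)$, and cut the piece on which $t_r$ is largest by the hyperplanes $t_i=(k/n)t_r$, $0<k<n$. If $\psi=0$, the resulting pieces are given by
$$a_i-1/n<t_i/t_r<a_i\quad(i\ne r),\qquad a_i\in\{1/n,\dots,1\}.$$
In the affine coordinates $z_i=a_it_r-t_i$ this reads
$$0<z_i<c\Big(1+\sum_{j\ne i}z_j\Big),\qquad c=\frac1{n(1+\sum a_j)-1}\le\frac1n .$$
These walls have strictly positive slopes and Lipschitz constant less than $\theta/2$.

For small $\delta$, the function $\psi$ affects only the inequality $t_0>0$, in those pieces where it occurs. By the Lipschitz implicit function theorem, it changes the corresponding wall by a function whose Lipschitz constant and value at $0$ are $O(\delta)$. The result is still a wall. ∎

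It remains to prove that $\theta$-cubes are good.

## 4 An infinite recursion

In §§4 and 5, the constants $C$ and those implied by $O(\cdot)$ depend only on $d$.

A *bent box* is a set $P=\{\xi:\beta_i(\xi^{(i)})<\xi_i\le p_i'\text{ for all }i\}$, where the $\beta_i$ are walls. Its corners are $p'$ and the unique common point $p$ of the $d$ graphs. We can prescribe $p$ by adding constants to the walls. Looking at the smallest coordinate of $\xi-p$ shows that $P\subset\prod(p_i,p_i']$. Conversely, $P$ contains every point of this box with $\min_i(\xi_i-p_i)>\theta|\xi-p|$.

**Parameters.** Let $m=30d(d+4)$ and $J=dm$. The recursion runs in blocks $b=1,2,\dots$ of $J$ steps each; $b(j)$ denotes the block of step $j\ge1$. Let $R_0=R_1$ be a small power of $2$. Let $B_b$ be the least power of $2$ with $B_b\ge R_b^{-1/m}$, and put
$$R_{b+1}=R_b/B_b,\qquad \ell_b=R_bB_b^{-d-1},\qquad A_b=B_b^{d+4},\qquad\rho_b=R_b^{J(m+1)+d+6}.$$
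To the steps $j$ of block $b$ assign distinct primes $q_j\in[B_b,2B_b]$, and put
$$\sigma_j=\ell_b/q_j,\qquad t_j=R_b^d/2,\qquad M_j=\big\lceil(R_b^d+t_{j-1}-t_j)/\sigma_j^d\big\rceil,$$
with $t_0=(R_1/10)^d/2$. For small $R_1$ we have $M_j\le A_b^d\le R_b^{-1/20}$.

**Data.** Let $P_0$ be a bent box with the corners of a cube of side $R_1/10$. For step $j$ in block $b$, suppose we are given:

1. A bent box $P_j$ with corners within $\rho_b$ of those of a cube of side $R_b$.
2. A vector $a_j$, which is zero unless $j$ starts a block, such that $P_{j-1}+a_j$ and $P_j$ are disjoint and their union has diameter at most $4R_{b-1}$.
3. A lattice $\Gamma_j$ with a basis $v_1,\dots,v_d$ within $\rho_b$ of $\sigma_je_1$ and $\sigma_j(e_i-A_be_{i-1})$, $i=2,\dots,d$.
4. A number $c_j\ne0$. All $c_j$ lie in a subfield of $\mathbb C$ with a real valuation $\nu$ that is trivial on $\mathbb Q$, and $w_j=\nu(c_j)$ is within $\rho_b$ of $\prod_{i\le j}R_{b(i)}$.

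The last product is at least $R_b^{J(m+1)}$, so $w_j>0$ and $w_{j-1}\ge w_j/(2R_b)$ for $j\ge2$.

Let $\lambda_j$ be the linear functional giving the coefficient of $v_1$. For the unperturbed basis, $\lambda_j(\sigma_jn)=\sum n_iA_b^{i-1}$. Since $4R_{b-1}/\sigma_j<A_b/2$, the functional $\lambda_j$ is injective on any subset of a coset of $\Gamma_j$ of diameter at most $4R_{b-1}$. Its oscillation on any set of that diameter is at most $R_b^{-1/2}$.

A *chain* is a sequence $f_j\in\mathcal F(P_j)$, $j\ge0$, with only finitely many nonzero members, such that $x_j=S_{a_j}f_{j-1}-f_j$ satisfies
$$\sum_{\gamma\in\Gamma_j}x_j(\xi+\gamma)\,c_j^{-\lambda_j(\gamma)}\lambda_j(\gamma)^k=0\qquad(\xi\in\mathbb R^d,\ 0\le k<M_j,\ j\ge1).\tag{4}$$
Let $\mathcal V$ be the space of initial members $f_0$ of chains. Put
$$\mu_j=\sum_{i>j}\big(M_i\operatorname{covol}\Gamma_i-|P_i|\big),\qquad\kappa=\mu_0 .$$
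The $i$-th summand is $t_{i-1}-t_i+O\big((\theta+1/B_{b(i)})R_{b(i)}^d\big)$. We now fix $\theta=\theta(d)$ so that, for small $R_1$,
$$|\mu_j-t_j|\le10^{-d-1}R_{b(j)}^d,$$
where $b(0)=1$. In particular $0<\kappa<|P_0|$.

**Theorem 4.1** *Let $C_0\ge1$, and let $R_1$ be small in terms of $C_0$ and $d$. Let $E\subset P_0$ be a Borel set with $|E|=\kappa$ and $\Omega_\varepsilon(E)\le C_0\varepsilon$ for $0<\varepsilon\le1$. Then every chain with $f_0\in\mathcal F(E)$ vanishes identically.*

The proof follows a sequence of remainders. For a lattice $\Gamma$, an integer $M$, and a functional $\lambda$ injective on the intersection of $P$ with each coset, define
$$\Pi(X,P)=\big\{\xi\in P:\ \#(X\cap(\xi+\Gamma))+\#\{\gamma\in\Gamma:\lambda(\gamma)>0,\ \xi+\gamma\in P\}\ge M\big\}.$$
Thus $M$ points are stripped from each coset, first those of $X$ and then the highest points of $P$. There remain $\min\big(\#P,(\#X+\#P-M)_+\big)$ points of $P$, all counts being taken in that coset.

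The map $\Pi$ is monotone and commutes with translations, so
$$\Pi(X^{-\varepsilon},P^{-\varepsilon})\subset\Pi(X,P)^{-\varepsilon},\qquad\Pi(X,P)^{+\varepsilon}\subset\Pi(X^{+\varepsilon},P^{+\varepsilon}).\tag{5}$$
As long as the injectivity assumption holds for $P^{+\varepsilon}$, the count gives
$$\Omega_\varepsilon(\Pi(X,P))\le\Omega_\varepsilon(X)+\Omega_\varepsilon(P).\tag{6}$$
Call the operation *regular* if $\#X\le M\le\#X+\#P$ in every coset. In that case $|\Pi(X,P)|=|X|+|P|-M\operatorname{covol}\Gamma$.

Let $\Pi_j$ be formed with $(\Gamma_j,M_j,\lambda_j)$. Put $E_0=E$ and $E_j=\Pi_j(E_{j-1}+a_j,P_j)$.

**Lemma 4.2** *Under the hypotheses of Theorem 4.1, all these operations are regular.*

*Proof.* We have $\Omega_\varepsilon(P_j)\le C\varepsilon R_{b(j)}^{d-1}$ for $\varepsilon\le R_{b(j)}$. Hence (6) gives $\Omega_\varepsilon(E_j)\le2C_0\varepsilon$ in that range.

Consider one block. Drop the index $b$, renumber its steps $1,\dots,J$, and let $E_0$ now denote the entering set after translation. Put $r=R^{d+3}$ and $\varrho=(J+1)r$. Our induction hypothesis is
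$$|E_0|=\mu_0,\qquad|\mathcal N_\ell(E_0^{\pm\varrho})-\mu_0|\le R^d/20\quad\text{everywhere}.\tag{7}$$
It holds in the first block because $P_0$ has side $R/10$.

Let $\Pi_j^0$ be formed with the unperturbed basis of $\sigma_j\mathbb Z^d$. Corresponding vectors of length at most $1$ in the two lattices differ by less than $r$. Thus, for the sets in question,
$$\Pi_j^0(X^{-r},P^{-r})\subset\Pi_j(X,P)\subset\Pi_j^0(X^{+r},P^{+r}).$$
Define $Y_0^\pm=E_0^{\pm\varrho}$ and $Y_j^\pm=\Pi_j^0(Y_{j-1}^\pm,P_j^{\pm\varrho})$. By (5) and induction,
$$Y_j^-\subset E_j^{-(\varrho-jr)},\qquad E_j^{+(\varrho-jr)}\subset Y_j^+.\tag{8}$$

Fix a sign, let $\delta_j=\mathcal N_\ell(Y_j^\pm)-\mu_j$, and let $\mathbb E_j$ denote averaging over translations by $\sigma_j\mathbb Z^d/\ell\mathbb Z^d$. By (1),
$$\mathcal N_{\sigma_j}(Y_{j-1}^\pm)+\mathcal N_{\sigma_j}(P_j^{\pm\varrho})-M_j\sigma_j^d=\mu_j+\mathbb E_j\delta_{j-1}+O(\ell R^{d-1}).\tag{9}$$
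If $|\delta_{j-1}|\le R^d/10$, this lies between $R^d/4$ and $3R^d/4$. Then the unperturbed operation is regular, and (9) equals $\mathcal N_{\sigma_j}(Y_j^\pm)$.

On each coset of $\sigma_j\mathbb Z^d$, the set $Y_j^\pm$ agrees with the intersection of $P_j^{\pm\varrho}$ with a half-space. Applying (1) to that intersection, at both scales $\sigma_j$ and $\ell$, gives
$$\delta_j=\mathbb E_j\delta_{j-1}+O(\ell R^{d-1}).$$
So $|\delta_j|\le R^d/10$ throughout the block, and all unperturbed operations are regular. By (8) the actual operations are regular too, and $|E_J|=\mu_J$.

Since the primes are distinct, $\mathbb E_J\cdots\mathbb E_1\mathcal N_\ell=\mathcal N_\varepsilon$ with $\varepsilon=\ell/\prod q_j$. Here $\varrho\le\varepsilon\le\ell R^d$. Therefore
$$|\delta_J|\le\Omega_{2\varepsilon}(E_0)+O(\ell R^{d-1})=O(\ell R^{d-1})=O(R_{b+1}^d/B).$$
Now $\ell_b$ is a multiple of $\ell_{b+1}$, and the next value of $\varrho$ is less than $r$. Thus (8) yields (7) for the next block. ∎

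*Proof of Theorem 4.1.* The equations are linear, so we may assume that the chain takes values in the valued field. Let $\nu(f)$ be the least valuation of a value of $f$. Call $f_j$ *concentrated* if
$$\nu(f_j(\xi))\ge\nu(f_j)+w_j\quad\text{for all }\xi\notin E_j.$$
The zero function and $f_0$ count as concentrated. We claim that if $f_{j-1}$ is concentrated and $x_j\ne0$, then $f_j$ is nonzero and concentrated. The two parts of $x_j$ have disjoint supports, so the claim implies that a nonzero chain never terminates.

Write $w=w_j$ and $\Lambda=R_{b(j)}^{-1/2}$. Add a constant to $\lambda_j$ to obtain a function $h$ with values in $[0,\Lambda]$ on the two boxes. Put $\psi=\nu(x_j)-wh$ pointwise, and let $\psi_0=\min\psi$. At points of $(P_{j-1}\setminus E_{j-1})+a_j$, concentration gives
$$\psi\ge\psi_0+w_{j-1}-\Lambda w\ge\psi_0+(\Lambda+1)w.\tag{10}$$
For $j=1$ we have $\psi=\infty$ at these points.

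On a coset where $x_j\ne0$, the minimum of $\psi$ is attained more than $M_j$ times. Otherwise, rescaling (4) and reducing it to the residue field, which has characteristic zero, would give a singular Vandermonde matrix with distinct integer nodes.

Suppose this minimum is less than $\psi_0+(\Lambda+1)w$. By (10), all minimizers lie in $(E_{j-1}+a_j)\cup P_j$. By Lemma 4.2, some lie in $P_j$. By the definition of $\Pi_j$, the lowest of those lies in $E_j$. In particular $f_j\ne0$ and $\nu(f_j)\le\psi_0+\Lambda w$.

Let $\xi\in P_j\setminus E_j$. If $\psi(\xi)\ge\psi_0+(\Lambda+1)w$, then $\nu(f_j(\xi))\ge\nu(f_j)+w$. Otherwise its coset contains a minimizer $\zeta\in E_j$. Then $h(\xi)\ge h(\zeta)+1$, so $\nu(f_j(\xi))\ge\nu(f_j(\zeta))+w$. This proves the claim. ∎

**Corollary 4.3** *Let $W$ be a bounded Borel set disjoint from $P_0$, with $\Omega_\varepsilon(W)+\Omega_\varepsilon(P_0)\le C_0\varepsilon$ for $0<\varepsilon\le1$. There is a list of density $|W|+|P_0|-\kappa$ with the following property. For each finite $S$, some choice of characters admits no nonzero solution of (2) in $(\mathcal F(W)\oplus\mathcal V)\cap\mathcal F(S)$.*

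*Proof.* Take $M$ copies of $\sigma\mathbb Z^d$, with $M\sigma^d=|W|+|P_0|-\kappa$ and $M$ large. Form $E=\Pi(W,P_0)$ using a functional $y$ injective on the lattice. By (1) the operation is regular, so $|E|=\kappa$. By (6), Theorem 4.1 applies to $E$.

Use the characters $\chi^k\tau^{-y}$, $1\le k\le M$, with $\chi$ injective. A nonzero solution has more than $M$ nonzero values in each coset that it meets. Its restriction to $P_0$ is therefore nonzero, with its first position in each coset lying in $E$. If there were such a solution for every $\tau$, we could normalize these restrictions and pass to a limit. By Lemma 2.5 this would give a nonzero element of $\mathcal V\cap\mathcal F(E)$. ∎

## 5 Replacing the recursion by a finite system

We call a system *bounded* if it has the following properties.

- Its numbers of unknowns and terms are bounded in terms of $d$.
- Its translations have norm at most $1/100$.
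- Each unknown is supported in a bent box inside $[-1/40,1/40]^d$.

Throughout this section, the $d$ walls of each unknown are **arbitrary and given in advance**, up to additive constants which we may choose.

**Theorem 5.1** *For small $R_1$ there are data as in §4 for which $\mathcal V$ is the space of first components of a bounded system. The first unknown has support set $P_0$, and $\operatorname{Dim}\mathcal V\ge|P_0|-\kappa$.*

Let $\mathcal O$ be the open positive orthant, and let $\Sigma=\{\xi\in\mathcal O:\max\xi_i\le2\min\xi_i\}$.

**Lemma 5.2** *Let $\delta_0$ be small and $0<\delta_k\le\delta_{k-1}^5$. Let $p_k<p_k'$ be points of $\Sigma$ with $\delta_k^{1/2}\le|p_k|$ and $|p_k'|\le\delta_{k-1}^5$, for $k\ge1$.*

*(a) There are bent boxes $Q_k$, with corners within $C\delta_k$ of $p_k,p_k'$, and a bounded system with an unknown $f$ that is supported in $\bigcup Q_k$ in every solution.*

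*(b) Given vectors $a_k$ with $|a_k|\le|p_k|/C$, we can add a bounded system with an unknown $f'$ such that every solution satisfies*
$$f'=\sum_kc_kS_{\tilde a_k}(1_{Q_k}f),\qquad|\tilde a_k-a_k|\le C\delta_k.$$
*We may take all $c_k=1$. Alternatively, given $0<w_k\le|p_k|/C$, we may arrange that $|\nu(c_k)-w_k|\le C\delta_k$ for a valuation $\nu$ trivial on $\mathbb Q$. The same valuation can serve finitely many applications.*

*In both parts, every $f\in\mathcal F(\Sigma\cap\bigcup Q_k)$ extends to a solution.*

*Proof.* *Choice of rotations.* Let $e\in\{1,3\}$, and let $u_k$ be real numbers with $|u_k|\le C\delta_{k-1}^5$. We claim that there are $\alpha,c\in[1/3,2/3]$ and integers $0<n_k<q_k\le20\delta_{k-1}^{-e-1}$ such that, modulo $1$:

- $q_k\alpha\in[-\delta_k^e,0]$;
- $n_k\alpha=c+\tilde u_k$, where $|\tilde u_k-u_k|\le\delta_k^e$;
- for $0<n<q_k$, the point $n\alpha$ is at least $1/(2q_k)$ from $0$, and also from $c$ unless $n=n_k$.

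Suppose that $\alpha$ and $c$ have been confined to intervals of length $L=\delta_{k-1}^{e+1}$. Choose a prime $q_k\in[10/L,20/L]$ and fractions $a/q_k$, $a'/q_k$ in the middle thirds of these intervals. Solve $n_ka\equiv a'\pmod{q_k}$. Require that $q_k\alpha-a$ and $c-a'/q_k+u_k$ lie in $[-\delta_k^e,0]$. This ensures the three properties and leaves subintervals of length at least $\delta_k^{e+1}$. The claim follows by nesting.

*First returns.* Let $v$ be $10^{-3}(e_i-e_j)$ or $10^{-3}(2e_i-e_j)$, with $i\ne j$, and let $s\in\{0,c\}$. Consider the equation
$$g-S_{\alpha v}(g+f)+S_{sv}f'=(1-S_v)g_3,\qquad g=g_1+g_2.\tag{11}$$
The supports of $f,f'$ are bent boxes with corners $0$ and $\delta_0^3\mathbf1$. Those of $g_1,g_2,g_3$ have corners $\pm\mathbf1/50$, except that we also require
$$\xi_j\le0,\ \ \xi_i\le cv_i\ \text{ for }g_1,\qquad\xi_j\le cv_j,\ \ \xi_i\le v_i\ \text{ for }g_2.$$

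Take a line parallel to $v$ meeting the support set of $f$ or $f'$, and reduce it modulo $\mathbb Zv$. Let $I_0$ be the arc coming from $\mathcal O$, and let $I_c=I_0+cv$. The support sets of $g_1,g_2$ cover exactly the complement of $I_0\cup I_c$. Periodize (11) and sum along the rotation by $\alpha v$. This gives, for the periodized functions,
$$f(\xi)=(S_{sv}f')(\zeta)\quad\text{whenever $\zeta$ is the first return of $\xi$ to }I_0\cup I_c.\tag{12}$$
The first return map is a bijection, so (12) determines $f'$.

Conversely, (12) suffices to solve (11). Give $g$ the value $f(\xi)$ at the intermediate points of each orbit. The left side of (11) then has zero periodization, so it equals $(1-S_v)g_3$ for an admissible $g_3$.

Let $\xi\in\mathcal O$. Assume $|\xi|\le\delta_{k-1}^3$ if $e=1$, and $|\xi|\le C\delta_{k-1}^5$ if $e=3$. The arcs are then much shorter than $1/q_k$, and so:

- if $\xi+\tilde u_kv\in\mathcal O$, the first return is $\xi+\tilde u_kv+cv\in I_c$;
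- otherwise, if $\xi_i>\delta_k^e$, the first return is in $I_0$, within $\delta_k^e$ of $\xi$.

*Proof of (a).* For each $j$ put $v=10^{-3}(e_{j+1}-e_j)$, with indices modulo $d$. Impose two copies of (11) on $f$, each with its own auxiliary unknowns.

The first has $e=1$, $s=0$ and $u_k|v_j|=(p_k')_j$. For $|\xi|\le\delta_{k-1}^3$ it forces $f(\xi)=0$ unless $\xi_j\le\tilde u_k|v_j|$. These inequalities define the upper faces of $Q_k$.

The second has $e=3$ and $s=c$. Let $\beta_j$ be the $j$-th wall of its unknown $f'$, and consider
$$\xi_j>\tilde u_k|v_j|+\beta_j\big((\xi+\tilde u_kv)^{(j)}\big).\tag{13}$$
Choose $u_k$ so that equality holds at $p_k$ with $u_k$ in place of $\tilde u_k$. Then $u_k|v_j|\ge(p_k)_j/2$. The inequalities (13) define the lower faces of $Q_k$.

Suppose $f(\xi)\ne0$ and $|\xi|\le\delta_{k-1}^3$. Then $\xi$ satisfies the upper inequalities, so $|\xi|\le C\delta_{k-1}^5$. If $\xi_{j+1}>\delta_k^3$, then (12) forces (13), and hence $\xi_j>\delta_k^3$. Going around the indices shows that either $\xi\in Q_k$ or $|\xi|\le\delta_k^3$. Since $\xi\ne0$, induction gives $\xi\in\bigcup Q_k$.

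Conversely, for $\xi\in Q_k\cap\Sigma$ each first return lies in the support set of the relevant $S_{sv}f'$, so (12) can be satisfied.

*Proof of (b).* With $e=1$ and $s=c$, equation (11) translates the $k$-th part of $f$ by $\tilde u_kv$, provided it stays in $\mathcal O$. The admissible vectors $v$ include a basis of $\mathbb R^d$, so $d$ such equations give the translations $\tilde a_k$. Points starting in $Q_k\cap\Sigma$ stay inside all the support sets.

To obtain the factors $c_k$, use one more equation (11), with $u_k=w_k$, and replace each $S_a$ in it by $\chi(a)S_a$. Here $\chi$ is a character of the group generated by $v,\alpha v,cv$, taking algebraically independent values on a basis. This conjugates the equation by multiplication with $\chi$, so it produces the factor $c_k=\chi(\tilde u_kv)$. Take the monomial valuation with $\nu(\chi(xv))=x$. The additional translation is compensated in the other $d$ equations. For several applications, use disjoint sets of transcendental numbers, algebraically independent together. ∎

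*Proof of Theorem 5.1.* We first express (4) by boundedly many equations per step.

Let $T$ be a linear combination of translations, and suppose that finitely supported functions satisfy $(1-T)G=h-u$. Then $T^nh-u$ is a multiple of $1-T$ for every $n$. The widths of supports in the $\xi_1$ direction add under convolution. Consequently,
$$u=T^nh\quad\text{if $T^nh-u$ has smaller width than $1-T$.}\tag{14}$$
Conversely, if $u=T^nh$ we can take $G=\sum_{k<n}T^kh$.

Let $s_b=R_b^{1/2}$. Center $P_j$ at $s_b\mathbf1+(-1)^jR_be_1$, where $b=b(j)$. Below, "cube" means a bent box with approximately the stated corners.

*Moving to a new block.* Let $j$ start block $b\ge2$, and put $n=\lceil R_b^{-1/4}\rceil$. Choose $\Delta'$ so that translation by $n\Delta'$ takes the center of $P_{j-1}$ to $s_b\mathbf1-(-1)^jR_{b-1}e_1$. Let $f_j^*$ be supported in a cube of side $2R_{b-1}$ around that point, and let $G'$ be supported in a bent box with corners $s_b\mathbf1/2$ and $2s_{b-1}\mathbf1$. Impose
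$$(1-S_{\Delta'})G'=f_{j-1}-f_j^*.$$
Since $R_{b-1}\ll|\Delta_1'|\ll s_b$, by (14) this is solvable exactly when $f_j^*=S_{a_j}f_{j-1}$, where $a_j=n\Delta'$. For all other steps put $f_j^*=f_{j-1}$.

*One step.* Put $R=R_b$ and $\Delta=10R^{9/10}e_1$. Impose
$$f_j^*-f_j=u+\sum_{i=2}^d(1-S_{v_i})g_i,\qquad\big(1-S_\Delta(1-c_jS_{v_1})\big)G=h-u.\tag{15}$$
The supports are the following cubes.

| Unknown | Center | Half side |
|---|---|---|
| $u,\ g_i$ | $s_b\mathbf1$ | $2R^{9/10}$ |
| $h$ | $s_b\mathbf1-M_j\Delta$ | $R^{9/10}$ |
| $G$ | $s_b\mathbf1$ | $R^{3/4}$ |

By (14), $u$ is a multiple of $(1-c_jS_{v_1})^{M_j}$. Hence every Laurent polynomial $\sum_\gamma x_j(\xi+\gamma)Z^{\lambda_j(\gamma)}$ is divisible by $(1-c_jZ)^{M_j}$. This is (4).

Conversely, assume (4). In each coset, move all values of $x_j$ onto one line parallel to $v_1$ by steps $\pm v_i$, $i\ge2$, and then divide by $(1-c_jS_{v_1})^{M_j}$. Everything stays within $O(A_b^{d+1}\sigma_j)=o(R^{9/10})$ of $s_b\mathbf1$. Since $M_j|\Delta|=o(R^{3/4})$, this solves (15). All auxiliary functions used in these converse statements are supported in $\Sigma$.

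*Combining the blocks.* Choose $r=r(d)$ so that $3s_{b+r-1}\le\rho_b^{10}$ for all $b$. For each residue class of $b$ modulo $r$, add corresponding unknowns of different blocks into one unknown, and corresponding equations into one equation. The summands have disjoint supports, so nothing is lost.

Lemma 5.2, with $\delta_k=\rho_b^2$ for the $k$-th block of the class, supplies all supports, translations and factors $c_j$ to the required accuracy. The unknown $f_0$ is kept separate. We take the resulting values as the data of §4. In particular, $v_1$ is the difference of the translations that approximate $\Delta+v_1$ and $\Delta$. This gives a bounded system defining $\mathcal V$.

*Dimension.* By Lemma 2.4, the chains with $f_j=0$ for $j>k$ form a space whose $\operatorname{Dim}$ is at least
$$\sum_{j=0}^k|P_j|-\sum_{j=1}^{k+1}M_j\operatorname{covol}\Gamma_j .$$
This tends to $|P_0|-\kappa$. A chain is determined by $f_0$, by Theorem 4.1 applied to an intersection of $P_0$ with a half-space. The bound on $\operatorname{Dim}\mathcal V$ follows. ∎

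## 6 Construction of the lattices

**Theorem 6.1** *Every $\theta$-cube is good.*

*Proof.* After dilating by a large factor $T$ and translating, we have
$$K=\{\xi:-N<\xi_i<\beta_i(\xi^{(i)}),\ i=1,\dots,d\},$$
with all $\beta_i(0)$ of order $T$. The integer $N$ depends only on $d$, and $T$ is chosen afterwards.

We construct a list $\mathcal L$ in several groups. Suppose that some finite $S\subset K$ supports a nonzero solution of (2) for *every* choice of characters. The lattices will not depend on $S$. We repeatedly let certain characters depend on $\tau\downarrow0$, normalize the solutions in $\mathcal F(S)$, and pass to a subsequence. The limiting equations then have a nonzero solution for every choice of the characters not yet used.

**Step 1: Localization.** A *face* is a product $Z=\prod Z_i$, where each $Z_i$ is $[n_i,n_i+1)$, $[n_i,n_i+2)$ or $[0,\infty)$, with integers $-N\le n_i\le-1$. Each lattice will be assigned a face. Its $i$-th coordinates will be integers whenever $Z_i$ is bounded.

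Let $z_i$ be $2n_i$, $2n_i+1$ or $0$ in the three cases, and put
$$\varphi(\xi)=\sum_i\min(\lfloor\xi_i\rfloor,0)^2.$$
The function $\varphi(\xi)-\langle z,\lfloor\xi\rfloor\rangle$ attains its minimum exactly on $Z$. Multiply each character by the corresponding $\tau^{-\langle z,\gamma\rangle}$ and substitute $F=\tau^\varphi F'$. In the limit, each lattice imposes (2) only on the restriction of the unknown to its face. All characters are still free.

Partition $K$ into the sets $K_n=\{\xi\in K:\min(\lfloor\xi_i\rfloor,0)=n_i\text{ for all }i\}$. The *rank* of $K_n$ is the number of zeros in $n$. There are $N^d$ unit cubes of rank $0$. The sets of rank $1$ are *strips*. The set $K_0$ has rank $d$ and contains the *columns* $\{\xi\in K_0:\xi_l<1\text{ for all }l\ne i\}$.

**Step 2: Intermediate ranks.** This step is void for $d=2$. Treat the sets $K_n$ of rank $k$, $2\le k\le d-1$, in order of increasing rank and then increasing $\sum n_i$. Choose $i$ with $n_i<0$. Let $Z$ be the smallest face containing $K_n$, with its $i$-th factor enlarged to $[n_i,n_i+2)$.

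Call a point *surviving* if $F$ has not yet been forced to vanish there. Inductively, the numbers of surviving points of $K_n$ in different cosets of $\mathbb Z^d$ differ by $O(T^{k-1})$. The rest of $Z\cap K$ has on the order of $T^k$ surviving points in each coset. Let $M$ be the largest number of surviving points of $K_n$ in a coset.

Assign to $Z$ a group of $M$ copies of $\mathbb Z^d$, with characters $\chi^l\tau^{-y}$, $1\le l\le M$, where $\chi$ is injective. Here $y$ is a generic small perturbation of $\sum\xi_j-C'\xi_i$, with $C'$ very large. By Lemma 2.5, the limit vanishes at the $M$ highest surviving points of $Z\cap K$ in each coset.

These are all the surviving points of $K_n$, together with $O(T^{k-1})$ points of $K_{n+e_i}$ having the largest coordinate sums in $Z$. If $n+e_i=0$, the latter points avoid the columns for large $T$, because $Z\cap K_0$ contains a box with at least two sides of order $T$. The measure removed is $M$, which is the density used.

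**Step 3: Strips.** Fix a direction $i$, and write points as $(\xi^{(i)},\xi_i)$. Order the cross-section indices $m_k\in\{-N,\dots,-1\}^{d-1}$ along a back-and-forth path ending at $-\mathbf1$. Append the index $m_{k^*}=0$ of the column. Put
$$F_k(\zeta,x)=F(m_k+\zeta,x),\qquad \zeta\in[0,1)^{d-1},\ x\ge0,$$
extended by zero, and let $F_0=0$.

Choose heights $h_1>\dots>h_{k^*}=0$ and numbers $d_k$ such that $l_k(\zeta)=\beta_i(m_k+\zeta)-d_k$ satisfies
$$l_k\ge0,\qquad l_k\le s_k:=h_{k-1}-h_k\ \ (k\ge2),\qquad l_{k^*}\ge1.$$
All $h_k$ and $l_k$ will be bounded in terms of $N$, whereas $d_k$ has order $T$.

For $k=1$ use $\mathbb Z^{d-1}\times d_1\mathbb Z$ on the face of the first strip. For $k\ge2$ use the smallest face containing strips $k-1$ and $k$. The lattice is generated by $(0,d_k)$, $(m_k-m_{k-1},s_k)$, and vectors $(z,0)$ completing $m_k-m_{k-1}$ to a basis of $\mathbb Z^{d-1}$. Its covolume is $d_k$. Any other parts of $K$ in the face were removed in Step 2. For a suitable character, the equation is
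$$\sum_{n\in\mathbb Z}\tau^{-n}\big(F_k(\zeta,x+nd_k)-F_{k-1}(\zeta,x+nd_k-s_k)\big)=0.$$
Take these limits successively. The $k$-th gives $F_k(\zeta,x)=F_{k-1}(\zeta,x-s_k)$ for $x\ge l_k(\zeta)$. Thus, on the column, $F$ is supported in the disjoint *slots*
$$\{(\zeta,x):h_k\le x<h_k+l_k(\zeta)\},$$
and $F_k(\zeta,x)=F(\zeta,x+h_k)$ for $x\ge0$.

Do this in every direction, and let $K'$ be the surviving part of $K_0$. Steps 2 and 3 have used density
$$|K|-|K'|-N^d.\tag{16}$$
With $U=[0,1)^d$, call $F(\cdot+h_ke_i)|_U$ the *window* of strip $k$. The bottom unit cube of the strip carries a copy of this window, and it is adjacent to the array of rank $0$ cubes.

**Step 4: Relations between windows.** Regard the restrictions of $F$ to unit cubes as functions on $U$. One copy of $\mathbb Z^d$, on a suitable face, can impose any of the following:

- one cube is zero;
- one cube is a given nonzero multiple of a neighbor;
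- a $2\times2$ block satisfies $F_{00}+zF_{10}+wF_{01}+zwF_{11}=0$.

The second equation copies and scales. The third, with one cube set to zero, forms sums. Two equations of the third kind, with $(z,w)=(1,1)$ and $(-1,-1)$, give $F_{11}=-F_{00}$ and $F_{01}=-F_{10}$. These allow two wires to cross.

Hence any linear circuit can be drawn in a sufficiently large array, with exactly one equation for each cube. Unused cubes are set to zero. We will use boundedly many strips, lying consecutively near the middle of each side of the array.

Thus, for $N=N(d)$ large and $q$ bounded in terms of $d$, a group of $N^d+q$ copies of $\mathbb Z^d$ imposes any $q$ linear relations with constant coefficients between these windows. The lattices do not depend on the coefficients. Moreover, $F$ is now determined by its restriction to $K'$, which is therefore nonzero.

**Step 5: Encoding a bounded system.** Reflect a system from Theorem 5.1 in the origin, and move it to the center of $U$. Its support sets now have straight lower faces and walls as upper faces. Multiply its equations by $S_{\mathbf1/50}$, so that all translations have coordinates in $[1/100,3/100]$.

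We use three arrangements of slots, with gaps large enough that their windows are disjoint.

- A *plain* slot has $1\le l_k\le1+\theta$. Its window is arbitrary. Unused strips and the column receive plain slots.
- A *shaped* slot has $0<l_k<1$. Its window is arbitrary below a graph which we may move vertically.
- A *pair* is a plain slot followed by a slot with $0\le l_k\le\theta$, at distance $s\in[\theta,1)$. The second window is the first shifted by $se_i$ and restricted to $U$, plus a function supported in $\{\xi_i<\theta\}$, which may be chosen to be zero.

For each unknown, reserve one shaped slot in each direction. The boundary of $K$ over those strips supplies the walls "given in advance" in §5. Reserve also one pair in each direction, with $s$ equal to the position of the lower face. Require the $d$ shaped windows and the $d$ shifted windows to agree. Their common value is a function on the desired support set, plus a function on $\{\min\xi_i<\theta\}$.

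Form each translated term using $d$ pairs in succession, requiring each input to equal the preceding output. Finally, require the equations of the system. The unwanted terms stay in $\{\min\xi_i<1/20\}$, away from the central terms.

Let $\mathcal X$ be the space of all finitely supported functions on the parts of $K'$ seen by these windows. Write all the requirements together as $\mathsf eX=0$, where $X\in\mathcal X$. The central parts of its solutions are exactly the solutions of the bounded system.

Include in $\mathcal X$ one more shaped slot in each direction, of height between $1/5$ and $1/4$. Let $\pi X$ be the sum of their windows and the window representing the first unknown. If $Y$ is the union of their support sets in $U$, then
$$\pi(\ker\mathsf e)=\mathcal V\oplus\mathcal F(Y).$$

We do not impose $\mathsf eX=0$, since redundant equations would waste density. Instead we reserve a plain slot for each component of $\mathsf e$ and one for $\pi$. Using Step 4, we require these *output windows* to equal $\tau^{-2}\mathsf eX$ and $\tau^{-1}\pi X$.

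For normalized solutions, $X$ is within $O(\tau^2)$ of $\ker\mathsf e$, because $S$ is finite. Every limit therefore lies in
$$\mathcal G\oplus\mathcal V\oplus\mathcal F(Y),\qquad\mathcal G=(\ker\mathsf e\cap\ker\pi)\oplus\mathsf e\mathcal X,$$
where each summand is placed in its own windows. Lemma 2.4 gives
$$\operatorname{Dim}\mathcal G+\operatorname{Dim}\mathcal V+|Y|=\operatorname{Dim}\mathcal X.\tag{17}$$

**Step 6: Two systems.** Carry out Step 5 twice, obtaining $\mathcal G_1,\mathcal V_1,\mathcal G_2,\mathcal V_2$. Let $q$ be the total number of output windows. Let $K''$ be the part of $K'$ outside all windows used, together with the two copies of $Y$. By (17),
$$|K''|+\sum_{a=1}^2(\operatorname{Dim}\mathcal G_a+\operatorname{Dim}\mathcal V_a)=|K'|-q.\tag{18}$$

Order the slots in each column, leaving one large gap, so that $\mathcal G_1,\mathcal V_2$ are supported in $\{y>y_0\}$ and $\mathcal G_2,\mathcal V_1$ in $\{y<y_0\}$. Here $y$ is a generic functional close to $\sum\xi_i$. We may assume that $S$ avoids $\{y=y_0\}$. Put
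$$W^+=(K''\cap\{y>y_0\})\cup\operatorname{in}_{-y}\mathcal G_1,\qquad W^-=(K''\cap\{y<y_0\})\cup\operatorname{in}_y\mathcal G_2.$$

By Lemma 2.4(c), $\Omega_\varepsilon(W^\pm)\le C_1\varepsilon$ for $\varepsilon\le1$. The constant $C_1$ depends on $K$, $N$ and $T$, but not on the numerical parameters of the two systems. Indeed, apart from the fixed sets removed in Step 2, only boundedly many sets with Lipschitz faces are involved. We may therefore fix $C_0$ first and choose $R_1$ and the two systems afterwards.

Corollary 4.3 now gives a list $\mathcal L^+$ for $\mathcal F(W^+)\oplus\mathcal V_2$ and a list $\mathcal L^-$ for $\mathcal F(W^-)\oplus\mathcal V_1$. Assign both to the face $[0,\infty)^d$. This completes $\mathcal L$.

By Theorem 5.1 and (18), $D(\mathcal L^+)+D(\mathcal L^-)\le|K'|-q$. Adding (16) and the density $N^d+q$ of Step 4 gives $D(\mathcal L)\le|K|$.

It remains to reach a contradiction. Choose characters for $\mathcal L^\pm$ that work for $S$ in Corollary 4.3. Multiplying the part of $F$ in the windows of the first system by $\tau^{y_0-y}$ only changes the constant coefficients in its relations. Hence, for every $\tau>0$, there is a nonzero
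$$F\in\mathcal F(K'')\oplus\tau^{y_0-y}(\mathcal G_1\oplus\mathcal V_1)\oplus\mathcal G_2\oplus\mathcal V_2,$$
supported in $S$, which satisfies the equations of $\mathcal L^+$, and those of $\mathcal L^-$ with its characters multiplied by $\tau^y$.

Put $F'=\tau^{-(y_0-y)_+}F$, normalize, and let $\tau\downarrow0$. In $F'$ the spaces $\mathcal V_1,\mathcal V_2$ appear without weights. The spaces $\mathcal G_1,\mathcal G_2$ carry the weights $\tau^{y_0-y}$ and $\tau^{y-y_0}$. By Lemma 2.5 the limit lies in
$$\big(\mathcal F(W^+)\oplus\mathcal V_2\big)\oplus\big(\mathcal F(W^-)\oplus\mathcal V_1\big).$$
The two lists impose their equations on $\tau^{(y_0-y)_+}F'$ and $\tau^{(y-y_0)_+}F'$. In the limit, each sees only its own side of the hyperplane. By the choice of characters, both sides vanish. This contradicts the normalization, so $\mathcal L$ is adequate. ∎

*Proof of Theorem 1.1.* By Theorem 3.2, Theorem 6.1 and Lemma 3.1, the set $K$ is good. Lemma 2.2(b) gives uniqueness for almost all shifts. Lemma 2.2(a) shows that the density is exactly $|K|$ and cannot be lowered. ∎

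## 7 Examples and applications

**Example 7.1** Let $K$ be a ball in $\mathbb R^d$, $d\ge2$. Theorem 1.1 applies. In particular, functions bandlimited to a disc of radius $r$ are determined by their samples on finitely many shifted lattices of total density $\pi r^2$.

These lattices cannot all be commensurable. Otherwise their union would consist of $M$ cosets of one lattice $H$, with $M\operatorname{dens}H\le|K|$. Uniqueness would force $\#(K\cap(\xi+H^\perp))\le M$ almost everywhere, and integration would force equality. But this count jumps by one across a generic point of the sphere.

**Example 7.2** Annuli and spherical shells have $C^1$ boundary, so Theorem 1.1 covers isotropic bandpass signals. The double cone $\{\|\xi^{(d)}\|<|\xi_d|<1\}$ is cut by a hyperplane into two convex pieces. By Lemma 3.1, the same conclusion holds for it.

The samples also yield a convergent reconstruction. Let $\mathcal R:PW_K\to\ell_2$ be the sampling operator for a set of uniqueness from Theorem 1.1. It is bounded, since $K$ is bounded and there are finitely many lattices.

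**Algorithm 7.3** Fix $0<\omega\le\|\mathcal R\|^{-2}$. Put $g_0=0$ and
$$g_{k+1}=g_k+\omega\,\mathcal R^*(\mathcal Rf-\mathcal Rg_k).$$

Then $f-g_k=(I-\omega\mathcal R^*\mathcal R)^kf$. Since $\mathcal R$ is injective, the spectral theorem gives $g_k\to f$ in $L_2$, and hence uniformly.

No rate of convergence or stability under noise is claimed. For a ball, $\mathcal R$ cannot be an isomorphism onto $\ell_2$, by [13]. The number of lattices produced by the proof is very large, and we do not know the smallest number that suffices for the disc.

## References

[1] D. V. Anosov and A. B. Katok, New examples in smooth ergodic theory. Ergodic diffeomorphisms, *Trans. Moscow Math. Soc.* 23 (1970), pp. 1–35.

[2] H. Behmard and A. Faridani, Sampling of bandlimited functions on unions of shifted lattices, *J. Fourier Anal. Appl.* 8 (2002), pp. 43–58.

[3] H. Behmard, A. Faridani and D. Walnut, Construction of sampling theorems for unions of shifted lattices, *Sampl. Theory Signal Image Process.* 5 (2006), pp. 297–319.

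[4] M. Dumnicki, Reduction method for linear systems of plane curves with base fat points, arXiv:math/0606716 (2006).

[5] G. Elek, On the analytic zero divisor conjecture of Linnell, *Bull. London Math. Soc.* 35 (2003), pp. 236–238.

[6] S. Grepstad and N. Lev, Multi-tiling and Riesz bases, *Adv. Math.* 252 (2014), pp. 1–6.

[7] C. Herley and P. W. Wong, Minimum rate sampling and reconstruction of signals with arbitrary frequency support, *IEEE Trans. Inform. Theory* 45 (1999), pp. 1555–1564.

[8] M. N. Kolountzakis, Multiple lattice tiles and Riesz bases of exponentials, *Proc. Amer. Math. Soc.* 143 (2015), pp. 741–747.

[9] M. Laczkovich, Equidecomposability and discrepancy; a solution of Tarski's circle-squaring problem, *J. Reine Angew. Math.* 404 (1990), pp. 77–117.

[10] H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, *Acta Math.* 117 (1967), pp. 37–52.

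[11] D. G. Lee and D. Walnut, Unions of multiple exponential Riesz bases, arXiv:2612.32723 (2026).

[12] Yu. Lyubarskii and A. Rashkovskii, Complete interpolating sequences for Fourier transforms supported by convex symmetric polygons, *Ark. Mat.* 38 (2000), pp. 139–170.

[13] J. Ortega-Cerdà, There are no Riesz bases of exponentials in balls and triangles, arXiv:2609.18426 (2026).

[14] M. A. Prelee and D. L. Neuhoff, Multidimensional Manhattan sampling and reconstruction, arXiv:1502.01694 (2015).

[15] D. Walnut, Nonperiodic sampling of bandlimited functions on unions of rectangular lattices, *J. Fourier Anal. Appl.* 2 (1996), pp. 435–452.

[16] Z. Wan, Sets with no Riesz bases of exponentials, arXiv:2609.16674 (2026).
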